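# Knowledge Commutativity Does Not Make Epistemic Planning Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Burigana, Felli, Montali and Troquard (ECAI 2023) states that epistemic plan existence is decidable when the logic S5$_n$ is extended with the commutativity axiom $\Box_i\Box_j\varphi\to\Box_j\Box_i\varphi$. This theorem has no proof, simpler or otherwise, because it is false. We give a short, direct proof that the problem is undecidable for every $n\ge 2$, even when the atoms, the actions and the goal are fixed and every reachable state satisfies the axiom. The same proof covers the two generalizations of the axiom proposed by those authors. We also show that any S5$_n$-planning task without common knowledge can be made commutative without changing its solutions, so forbidding postconditions does not help. Finally, we prove a corrected statement for two agents: commutativity plus one further axiom gives decidability exactly when that axiom fails on some finite grid.

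## 1 Introduction

In planning based on Dynamic Epistemic Logic (DEL) [6, 9], states are Kripke models and actions may enlarge them. The search space can therefore be infinite, and plan existence is undecidable already for two agents whose knowledge obeys S5 [2].

Burigana, Felli, Montali and Troquard [8] proposed to recover decidability by strengthening the logic. Their logic C-S5$_n$ extends S5$_n$ with

$$\mathbf{C}\qquad \Box_i\Box_j\varphi\to\Box_j\Box_i\varphi .$$

They also consider two weaker principles. Here $b>1$ and $1<\ell\le n$, the agents $i_1,\dots,i_\ell$ are distinct, and $j_1,\dots,j_\ell$ is any reordering of them:

$$\mathbf{C}^b\qquad (\Box_i\Box_j)^b\varphi\to(\Box_j\Box_i)^b\varphi,$$

$$\mathbf{wC}_\ell\qquad \Box_{i_1}\cdots\Box_{i_\ell}\varphi\to\Box_{j_1}\cdots\Box_{j_\ell}\varphi .$$

Their main result [8, Theorem 3] asserts that plan existence is decidable in C-S5$_n$ for all $n>1$. The argument is that commutativity bounds the diameter of a state, and hence its size up to bisimulation. The bound on the diameter is correct. The bound on the size is not, and the theorem fails with it. In place of a simpler proof, we therefore offer a refutation and a partial repair.

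We make three contributions.

First, we prove that plan existence in C-S5$_n$ is undecidable for every $n\ge2$ (Theorem 2). One atom on a two-dimensional grid can store any natural number, and DEL actions can increment, decrement and test that number without leaving the class of grids. The only substantial external result we need is the undecidability of halting for two-counter machines. The proof also refutes the decidability claims for $\mathbf C^b$ with two agents and for $\mathbf{wC}_\ell$ [8, Theorems 4 and 6].

Second, we show that commutativity can be imposed on any S5$_n$-task without common knowledge by adding dummy worlds and events (Theorem 3). Together with [2], this gives undecidability without postconditions.

Third, we identify decidable cases. For two agents, one more axiom restores decidability if and only if it fails on some finite grid (Theorem 4). The two planning systems studied in [8] are also decidable, for a reason unrelated to commutativity.

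Section 2 fixes the definitions, and Section 3 gives a counterexample to the size bound. Section 4 proves the three theorems. Section 5 treats the planning systems, and Section 6 discusses earlier work.

## 2 Dynamic Epistemic Logic

We work in the setting of [8].

### 2.1 Epistemic Models

Fix a finite set $\mathcal P$ of atoms and agents $1,\dots,n$, with $n\ge2$. Formulae are built from atoms using $\neg$, $\wedge$, the knowledge operators $\Box_i$ and the common knowledge operators $C_G$. We write $\Diamond_i$ for $\neg\Box_i\neg$.

A *frame* $(W,R)$ is a finite non-empty set with an equivalence relation $R_i$ for each agent. A *model* adds a valuation $V:\mathcal P\to2^W$. A *state* is a model with a non-empty set $W_d$ of designated worlds. Truth at a world is defined as usual: $\Box_i$ quantifies over $R_i$, and $C_G$ over the transitive closure of $\bigcup_{i\in G}R_i$. A state satisfies a formula if all its designated worlds do.

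The *contraction* of a state is obtained by discarding the worlds unreachable from $W_d$ and merging bisimilar worlds. A formula is *valid* on a frame if it is true everywhere under every valuation. Validity passes to generated subframes and to bounded morphic images [5], and hence to contractions.

### 2.2 Event Models and Product Update

An *action* $\alpha$ consists of a frame $(E,Q)$ of events, a non-empty set $E_d\subseteq E$ of designated events, and formulae $pre(e)$ and $post(e)(p)$ for all $e\in E$ and $p\in\mathcal P$. It is *purely epistemic* if $post(e)(p)=p$ throughout. It is *applicable* in a state $s$ if every designated world satisfies the precondition of some designated event.

In that case, the *product update* $s\otimes\alpha$ is the following state.

- Its worlds are the pairs $(w,e)$ such that $pre(e)$ holds at $w$.
- Agent $i$ relates $(w,e)$ and $(w',e')$ iff $wR_iw'$ and $eQ_ie'$.
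- An atom $p$ holds at $(w,e)$ iff $post(e)(p)$ holds at $w$.
- A world $(w,e)$ is designated iff $w\in W_d$ and $e\in E_d$.

Bisimilar states satisfy the same formulae, admit the same actions and have bisimilar updates [9].

### 2.3 Plan Existence Problem

Let $L$ be S5$_n$ extended with a set of axioms. An *$L$-action* is an action whose frame validates these axioms. Since [8] takes all states to be minimal under bisimulation, an *$L$-state* is a state whose contraction has a frame that validates them. In our undecidability proofs the axioms are valid both before and after contraction, so those proofs do not depend on this convention.

**Definition 1.** An *$L$-planning task* $(s_0,\mathcal A,\varphi_g)$ consists of an $L$-state, a finite set of $L$-actions and a goal formula. A *solution* is a finite sequence of actions from $\mathcal A$, applicable one after the other from $s_0$, that visits only $L$-states and ends in a state satisfying $\varphi_g$. The problem $\mathrm{PlanEx}(\mathcal T_L,n)$ asks whether a given $L$-planning task with $n$ agents has a solution.

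## 3 Commutativity and the Size of States

Call a frame *commutative* if $R_i\circ R_j=R_j\circ R_i$ for all $i,j$. These are the frames that validate $\mathbf C$. They also validate $\mathbf C^b$ and $\mathbf{wC}_\ell$, since any composition of their relations can be reordered.

A composition of commuting equivalence relations is an equivalence relation containing each factor. So on commutative frames $C_{\{i_1,\dots,i_m\}}\varphi$ is equivalent to $\Box_{i_1}\cdots\Box_{i_m}\varphi$, and connected worlds are at distance at most $n$. These observations of [8] are correct, but they do not bound the number of worlds.

**Definition 2.** For finite non-empty sets $X$ and $Y$, the *grid* $X\times Y$ is the frame with

$$(x,y)\,R_1\,(x',y')\iff x=x',\qquad (x,y)\,R_2\,(x',y')\iff y=y',$$

in which $R_i$ is the identity for $i\ge3$.

Every grid is commutative, because $R_1\circ R_2$ and $R_2\circ R_1$ are both universal.

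Write $[k]=\{0,\dots,k\}$. Let $S_k$ be the model on the grid $[k]\times[k]$ in which $p$ holds at $(x,y)$ iff $x<y$. This is a finite version of the classical example showing that S5$\times$S5 is not locally tabular [11, Theorem 2.1.11].

**Proposition 1.** *No two of the $(k+1)^2$ worlds of $S_k$ are bisimilar.*

*Proof.* Define

$$B_0=\top,\qquad A_j=\Diamond_1(\neg p\wedge B_j),\qquad B_{j+1}=\Diamond_2(p\wedge A_j).$$

We show by induction that, at $(x,y)$, the formula $A_j$ holds iff $x\ge j$ and $B_j$ holds iff $y\ge j$. This is clear for $B_0$. Given the claim for $B_j$, the formula $A_j$ holds iff some $y'$ satisfies $j\le y'\le x$, that is, iff $x\ge j$. Then $B_{j+1}$ holds iff some $x'$ satisfies $j\le x'<y$, that is, iff $y\ge j+1$. These formulae separate any two worlds. ∎

This contradicts [8, Lemma 4], which bounds the size of a contracted C-S5$_n$-state in terms of $n$ and $|\mathcal P|$. It also contradicts [8, Lemma 3], which says that $(n+1)$-bisimilar worlds are bisimilar. Indeed, there are only finitely many $(n+1)$-bisimilarity types over one atom, so two worlds of $S_k$ share a type when $k$ is large.

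The proof of that lemma replaces two long paths by short paths with the same endpoints, and then treats the endpoints as matched. However, bounded bisimilarity only matches a short path with *some* path on the other side. It does not let us prescribe where that path ends.

## 4 Epistemic Planning with Commutativity

We now show that the theorem itself fails, by using the parameter $k$ of $S_k$ as a counter.

A *two-counter machine* has instructions $I_0,\dots,I_{h-1}$ and a halting label $h$. Each instruction has one of two forms, where $c\in\{1,2\}$ and $u,v\le h$:

- $\mathrm{inc}(c,u)$: add one to counter $c$ and go to $u$.
- $\mathrm{dec}(c,u,v)$: if counter $c$ is positive, subtract one and go to $u$; otherwise go to $v$.

A *configuration* $(t,k_1,k_2)$ lists the current label and the values of the counters.

**Theorem 1** (Minsky [14, Chapter 14])**.** *There is a two-counter machine for which it is undecidable, given $k_1$ and $k_2$, whether the run from $(0,k_1,k_2)$ reaches the halting label.*

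Our encoding allows rows and columns to be repeated. This lets two counters share one grid, and it spares us any computation of contractions.

**Definition 3.** In a state on the grid $X\times Y$, an atom $p$ *stores* $k$ if there are surjections $f:X\to[k]$ and $g:Y\to[k]$ such that

$$p\text{ holds at }(x,y)\iff f(x)<g(y).$$

If $p$ stores $k$, then $\Diamond_1\Diamond_2p$ holds everywhere when $k>0$ and nowhere when $k=0$. This is our zero test.

A *grid action* is an action on the grid $\{0,1\}\times\{0,1\}$ whose four events have the same precondition, with designated event $(0,0)$. Put

$$\delta(p)=p\wedge\Diamond_2(\neg p\wedge\Diamond_1p).$$

A grid action *keeps*, *increments* or *decrements* $p$ if its postconditions for $p$ are as follows.

| Event | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| keep | $p$ | $p$ | $p$ | $p$ |
| increment | $p$ | $\top$ | $\bot$ | $\bot$ |
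| decrement | $\delta(p)$ | $\delta(p)$ | $\delta(p)$ | $\delta(p)$ |

**Lemma 1.** *Let $s$ be a state on a grid in which $p$ stores $k$. Let $\alpha$ be a grid action whose precondition holds everywhere in $s$. Then $s\otimes\alpha$ is a state on a grid. In it, $p$ stores $k$ if $\alpha$ keeps $p$, stores $k+1$ if $\alpha$ increments $p$, and stores $k-1$ if $\alpha$ decrements $p$ and $k>0$.*

*Proof.* Every world is paired with every event. Rewriting $((x,y),(a,b))$ as $((x,a),(y,b))$ identifies the new frame with the grid $(X\times\{0,1\})\times(Y\times\{0,1\})$. Let $f,g$ witness that $p$ stores $k$. We give new witnesses $f',g'$.

*Keep.* Take $f'(x,a)=f(x)$ and $g'(y,b)=g(y)$.

*Increment.* Take $f'(x,0)=f(x)$, $g'(y,0)=g(y)$ and $f'(x,1)=g'(y,1)=k+1$. Both maps are onto $[k+1]$. The inequality $f'(x,a)<g'(y,b)$ reduces to $f(x)<g(y)$ for the event $(0,0)$. It is true for $(0,1)$ and false when $a=1$. This agrees with the table.

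*Decrement.* At the world $(x,y)$ of $s$, the formula $\Diamond_1p$ holds iff $f(x)<k$. So $\Diamond_2(\neg p\wedge\Diamond_1p)$ holds iff some $x'$ satisfies $g(y)\le f(x')<k$, that is, iff $g(y)<k$. Hence $\delta(p)$ holds iff $f(x)<g(y)<k$. Take

$$f'(x,a)=\min(f(x),k-1),\qquad g'(y,b)=g(y)\bmod k .$$

Both maps are onto $[k-1]$, and $f'(x,a)<g'(y,b)$ iff $f(x)<g(y)<k$. ∎

**Example 1.** The truth tables of $p$ and $\delta(p)$ in $S_2$, with rows indexed by $x$, are

$$\begin{pmatrix}0&1&1\\0&0&1\\0&0&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&1&0\\0&0&0\\0&0&0\end{pmatrix}.$$

The second is the table of $S_1$ with one row and one column repeated, so it stores $1$.

**Theorem 2.** *Let $n\ge2$, and let $L$ be an extension of S5$_n$ by axioms that are valid on all grids. Then $\mathrm{PlanEx}(\mathcal T_L,n)$ is undecidable. This holds for a fixed set of atoms, a fixed set of actions and a fixed atomic goal, on tasks in which every reachable state is a state on a grid.*

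*Proof.* Fix the machine of Theorem 1 and use the atoms $p_1,p_2,q_0,\dots,q_h$. A state on a grid *represents* $(t,k_1,k_2)$ if $p_1$ stores $k_1$, $p_2$ stores $k_2$, $q_t$ is true everywhere, and every other $q_u$ is false everywhere.

To obtain a state $s_0$ representing $(0,k_1,k_2)$, take $X=Y=[k_1]\times[k_2]$. Make $p_c$ true at $((x_1,x_2),(y_1,y_2))$ iff $x_c<y_c$, make $q_0$ true everywhere and the other $q_u$ false, and designate any one world.

The set $\mathcal A$ contains the following grid actions for each $t<h$.

| $I_t$ | Precondition | Effect on $p_c$ | Next label |
|---|---|---|---|
| $\mathrm{inc}(c,u)$ | $q_t$ | increment | $u$ |
| $\mathrm{dec}(c,u,v)$ | $q_t\wedge\Diamond_1\Diamond_2p_c$ | decrement | $u$ |
| $\mathrm{dec}(c,u,v)$ | $q_t\wedge\neg\Diamond_1\Diamond_2p_c$ | keep | $v$ |

Each action keeps the other counter atom. All its events set the atom of the next label to $\top$ and the other label atoms to $\bot$.

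Suppose that $s$ represents $(t,k_1,k_2)$. Each precondition is then true everywhere or nowhere in $s$. If $t=h$, no action is applicable. If $t<h$, exactly one is, and by Lemma 1 the updated state represents the next configuration.

By induction, the states reachable from $s_0$ represent precisely the configurations of the run from $(0,k_1,k_2)$. All these states and all the actions are based on grids, so they are $L$-states and $L$-actions. Thus $(s_0,\mathcal A,q_h)$ has a solution iff the machine halts from $(0,k_1,k_2)$. ∎

**Corollary 1.** *For all $n\ge2$, $b>1$ and $1<\ell\le n$, plan existence is undecidable in C-S5$_n$, in C$^b$-S5$_n$ and in wC$_\ell$-S5$_n$.*

Theorems 3, 4 and 6 of [8] are therefore false. Theorem 5 of [8], which states undecidability for $\mathbf C^b$ with more than two agents, is a special case of the corollary. Our tasks never produce a state that violates the axioms, so it makes no difference whether such states are rejected or repaired.

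### 4.1 Purely Epistemic Actions

The reduction above uses postconditions. The next result shows that forbidding them does not save the claim.

**Theorem 3.** *Let $n\ge2$. From an S5$_n$-planning task $T$ without common knowledge operators, one can compute a C-S5$_n$-planning task $T^+$, with one more atom and one action $\alpha^+$ for each action $\alpha$, such that:*

1. *$\alpha_1,\dots,\alpha_m$ solves $T$ iff $\alpha_1^+,\dots,\alpha_m^+$ solves $T^+$;*
2. *every state reachable in $T^+$ has a commutative frame;*
3. *modal depths do not increase, and $\alpha^+$ is purely epistemic whenever $\alpha$ is.*

*Proof.* To *pad* a frame $(U,R)$, add a disjoint copy of $U^n$, whose elements we call *dummies*. Let $u^i$ be the $i$-th coordinate of $u$ if $u$ is a dummy, and $u$ itself otherwise. Let agent $i$ relate $u$ and $v$ iff $u^iR_iv^i$. These are equivalence relations, and they restrict to the original ones on $U$. Writing them again as $R_i$, we have:

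$(*)$ for all $i\ne j$ and all points $u,v$, there is a dummy $z$ with $u\,R_i\,z\,R_j\,v$.

Indeed, any tuple with $z^i=u^i$ and $z^j=v^j$ will do. Property $(*)$ makes $R_i\circ R_j$ universal for $i\neq j$, so it implies commutativity.

Let $r$ be a new atom. Let $\varphi^r$ be obtained from $\varphi$ by recursively replacing each $\Box_i\psi$ with $\Box_i(r\to\psi^r)$. We build $T^+$ as follows.

- The initial state is the padded initial state of $T$. The original worlds keep their valuation and satisfy $r$. All atoms are false at the dummies.
- The action $\alpha^+$ has the padded frame of $\alpha$. An original event $e$ has precondition $r\wedge pre(e)^r$ and postconditions $post(e)(p)^r$. A dummy event has precondition $\neg r$ and changes nothing. No event changes $r$.
- The designated worlds and events are unchanged, and the goal is $\varphi_g^r$.

Item 3 is immediate.

Say that a state $s'$ *extends* $s$ if two conditions hold. First, $s$ is the restriction of $s'$ to its $r$-worlds, with $r$ forgotten and with the same designated worlds. Second, $s'$ satisfies $(*)$ with its $\neg r$-worlds as dummies. The new initial state extends the old one.

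Suppose that $s'$ extends $s$. By induction on $\varphi$, a world of $s$ satisfies $\varphi$ in $s$ iff it satisfies $\varphi^r$ in $s'$. So $\alpha$ is applicable in $s$ iff $\alpha^+$ is applicable in $s'$. In that case the $r$-worlds of $s'\otimes\alpha^+$ form exactly $s\otimes\alpha$. Moreover, every pair of a $\neg r$-world and a dummy event is a $\neg r$-world of $s'\otimes\alpha^+$. Choosing witnesses for $(*)$ separately in $s'$ and in $\alpha^+$ therefore gives a witness in the update. Hence $s'\otimes\alpha^+$ extends $s\otimes\alpha$.

Items 1 and 2 follow by induction on the length of the sequence. ∎

Aucher and Bolander [2] proved that, for $n\ge2$, plan existence in S5$_n$ is undecidable for tasks with purely epistemic actions and no common knowledge operators. Applying Theorem 3 to these tasks gives the following.

**Corollary 2.** *For every $n\ge2$, plan existence in C-S5$_n$ is undecidable even when all actions are purely epistemic.*

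### 4.2 Strengthening the Principle of Commutativity

For two agents, we can say exactly which additional axioms repair the theorem. The size bound in the proof is a finite-frame form of a theorem of Bezhanishvili [4]; see also [16].

**Theorem 4.** *Let $L$ be C-S5$_2$ extended with one axiom $\theta$ without common knowledge operators. Then $\mathrm{PlanEx}(\mathcal T_L,2)$ is decidable iff $\theta$ is not valid on some grid.*

*Proof.* If $\theta$ is valid on all grids, Theorem 2 applies. Suppose instead that $\theta$ is not valid on $X\times Y$, and let $k=\max(|X|,|Y|)$.

Consider a connected component of a contracted $L$-state. Call its $R_1$-classes *rows* and its $R_2$-classes *columns*. The relation $R_1\circ R_2$ is an equivalence containing $R_1$ and $R_2$, so it is universal on the component. Thus every row meets every column.

Suppose that there are at least $k$ rows and at least $k$ columns. Choose surjections from the rows onto $X$ and from the columns onto $Y$, and send each world to the images of its row and its column. Since every row meets every column, this map is a bounded morphism onto $X\times Y$. Then $\theta$ is valid on $X\times Y$, a contradiction. So we may assume that there are fewer than $k$ rows, the case of columns being symmetric.

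Label each world with its row and the set of atoms true at it. There are at most $N=k\cdot2^{|\mathcal P|}$ labels. Relate two worlds if they have the same label and their columns contain the same set of labels. This relation is a bisimulation:

- Related worlds agree on the atoms.
- They lie in the same row, so each $R_1$-successor is matched by itself.
- Each $R_2$-successor of one is matched by a world with the same label in the column of the other.

As the state is contracted, the component has at most $N2^N$ worlds. No two components of a contracted state are isomorphic as models. Hence there are only finitely many contracted $L$-states over $\mathcal P$, up to isomorphism.

Validity of the axioms on a finite frame is decidable. We can therefore search breadth-first, contracting after each update and discarding states that are not $L$-states or have been seen before. This search terminates and decides the problem. ∎

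The logic C-S5$_2$ is the product logic S5$\times$S5, which is complete for finite grids [10, 15]. So the condition of Theorem 4 says that $\theta$ is not already a theorem of C-S5$_2$.

## 5 Epistemic Planning Systems

In [8, Corollary 2], the main theorem is used to derive decidability for the S5$_n$-fragment of $m\mathcal A^*$ [3] and for the system of Kominis and Geffner [12]. This conclusion survives, by a known argument.

An action is *separable* [7] if the preconditions of distinct events are mutually inconsistent.

**Proposition 2.** *In S5$_n$ and in C-S5$_n$, plan existence is decidable for tasks whose actions are all separable.*

*Proof.* Each world is paired with at most one event, so no reachable state has more worlds than $s_0$. There are finitely many such states up to isomorphism, and exhaustive search decides the problem. ∎

In both systems, an action either has a single event or is a sensing or announcement action with one event for each outcome of a test. Different outcomes exclude one another, so Proposition 2 applies.

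## 6 Related Works

Undecidability of epistemic planning goes back to Bolander and Andersen [6]. The use of two-counter machines is due to Aucher and Bolander [2], who encode numbers as lengths of chains. The proof of [8, Theorem 5] adapts those chains to $\mathbf C^b$ and needs a third agent. Storing numbers in the valuation of a grid removes both the chains and the third agent, at the price of using postconditions.

Lê Cong, Pinchinat and Schwarzentruber [13] obtained undecidability in S5$_2$ with a fixed action and a fixed goal. Achilleos [1] recently proved undecidability for purely epistemic actions with preconditions of modal depth one. These results do not concern commutativity.

The static facts behind our results come from algebraic and many-dimensional modal logic. It is classical that S5$\times$S5 is not locally tabular [11], and this already conflicts with the size bound of [8]. Bezhanishvili [4] proved that all its proper normal extensions are locally tabular, and Shapirovsky and Sliusarev [16] study the same question for other products. The relativization in Theorem 3 is a standard device. To our knowledge, the counter operations on grids, the padding of planning tasks and the resulting refutation have not appeared before.

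Table 1 compares our results with the claims of [8].

| Logic | Claimed in [8] | Proved here |
|---|---|---|
| C-S5$_n$, $n\ge2$ | decidable | **undecidable** |
| wC$_\ell$-S5$_n$, $n\ge2$ | decidable | **undecidable** |
| C$^b$-S5$_2$ | decidable | **undecidable** |
| C$^b$-S5$_n$, $n>2$ | undecidable | undecidable |
| C-S5$_2$ plus an axiom failing on some grid | not considered | decidable |

*Table 1: Status of the plan existence problem.*

## 7 Conclusions

Commutativity limits how far apart two connected worlds can be, but a state of diameter two can still hold two unbounded counters. Plan existence in C-S5$_n$ is therefore undecidable for every $n\ge2$, contrary to the main theorem of [8]. The finite characterization of common knowledge in C-S5$_n$ and the decidability of the two planning systems remain correct.

For two agents, Theorem 4 shows that the approach of [8] succeeds as soon as C-S5$_2$ is properly strengthened by one axiom. For three or more agents, Theorem 2 shows that a successful axiom must fail on some grid. We do not know an exact criterion in that case.
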